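\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cOT}{\tilde{\mathcal{O}}}
\newcommand{\bset}{\{-1,1\}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\yh}{\hat{y}}
\newcommand{\Dh}{\hat{D}}

\title{Online Multitask Learning with Little Memory per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an online multitask learner must remember about each of its tasks. In the model of Herbster, Pasteris and Tse, $s$ interleaved tasks share $m$ out of $n$ hypotheses. When the tasks are many, sharing lowers the regret over $T$ trials from $\sqrt{Ts\log n}$ to $\sqrt{Ts\log m}$, and the known algorithms achieve this by storing $n$ numbers per task. We prove that with $B\le n$ bits per task the minimax regret against an oblivious environment is
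\[
\Theta\Big(\sqrt{T\,s\,\log m\cdot\log n/\log B}\Big).
\]
This holds whenever $B$, and the ratio of the total memory to $n$, exceed fixed polynomials in $m$ and $\log(nT)$. Thus $n^{\epsilon}$ bits per task preserve the optimal regret up to a constant factor, and $n^{o(1)}$ bits do not. We also determine the minimax regret, again up to constant factors, when the tasks switch between hypotheses. Against an adaptive environment and over a long horizon, $\Omega(n)$ bits per task are needed even for $m=2$.
\end{abstract}

\section{Introduction}
We study online prediction on many related data streams that arrive interleaved. As an example, take a mail service that filters messages for millions of users. It has a large library of filters, and a handful of them would be enough to serve everybody well. It does not know which filters these are, nor which one suits which user. Each user is a \emph{task}, each of the useful filters is a \emph{mode}, and a \emph{switch} occurs when a user's needs move from one mode to another.

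Herbster, Pasteris and Tse~\cite{HPT20} formalized this setting. Their algorithm for finite hypothesis classes pays for searching the library once per mode rather than once per task. To do so it keeps a weight for every pair of a task and a hypothesis. In our example this is a copy of the whole library's weights for each user, although the name of one mode per user is all that matters in the end. Is such a table necessary?

The natural shortcut is to find the modes first and to keep per-task weights only for them. The difficulty is that a hypothesis may reveal itself as a mode only after the tasks have run for a long time. By then the learner has discarded the evidence about \emph{which} tasks it suits, and every task must pay to find this out again. We show that an environment can force this payment about $\log n/\log B$ times on a learner with $n$ hypotheses and $B$ bits per task. We also give an algorithm on which it can force nothing worse.

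Section~\ref{sec:model} sets out the model, reviews the known bounds and describes ours. It also covers related work and notation. Section~\ref{sec:alg} presents the algorithm and Section~\ref{sec:lb} the lower bounds. Section~\ref{sec:dis} lists some open problems. All proofs are in the appendices.

\section{Online Learning with Multiple Tasks and Bounded Space}\label{sec:model}
We recall the switching multitask model of~\cite{HPT20} for a class $\cH\subseteq\bset^{\mathcal X}$ of $n$ hypotheses. On trial $\tau=1,\dots,T$ the learner is shown a task $\ell^\tau\in[s]$ and an instance $x^\tau$. It predicts $\yh^\tau\in\bset$, possibly at random, and is then shown the label $y^\tau\in\bset$. The $t$-th trial of a task has \emph{local time} $t$.

A \emph{comparator} is a sequence $(h^1,\dots,h^T)\in\cH^T$ with at most $m$ distinct members, called its modes, and at most $k$ switches. A switch is a change of hypothesis between consecutive local times of one task. The switches cut the tasks into at most
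\[
\kappa:=k+s
\]
\emph{segments}, each with a single mode. The \emph{regret} to the comparator is
$\E\sum_\tau\big([\yh^\tau\ne y^\tau]-[h^\tau(x^\tau)\ne y^\tau]\big)$.
The environment is \emph{oblivious} if it fixes all tasks, instances and labels in advance, and \emph{adaptive} if it may react to the predictions of earlier trials.

For $k=0$, a separate copy of Hedge on each task has regret $\cO(\sqrt{Ts\log n})$. The algorithm of~\cite[Theorem~1]{HPT20} handles any $k$, with regret
\begin{equation}\label{eq:hpt}
\cO\Big(\sqrt{T\big(m\log(n/m)+\kappa\log m+k\log(T/k)\big)}\Big).
\end{equation}
Both store $\Theta(sn)$ numbers. For the second algorithm this is due entirely to interleaving. It has one shared weight vector and one vector for each task, and it never consults the vector of a finished task. If the tasks come one after another, it therefore needs only $2n$ numbers.

\subsection{Bounded-Space Multitask Model}
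A learner has \emph{space} $S$ if all that it carries from one trial to the next is a string of $S$ bits. We write $B:=S/s$ for the number of bits per task, but the learner may divide its memory as it likes. It knows $\cH,s,m,k$ and $T$. Our lower bounds also give it, free of charge, the trial number, unlimited work space within a trial, and a read-only random string. Our algorithm uses only fresh random bits. Let $R^*(S)$ be the minimax regret of learners with space $S$ against oblivious environments, for the worst class of $n$ hypotheses.

The best bound that we can derive from earlier work for $B\ll n$ comes from running the single-task algorithm of Peng and Rubinstein~\cite{PR23} on each task. For $k=0$ it is $\cOT(\sqrt{Ts\cdot n/B})$. We will show that, above a mild threshold on $S$,
\begin{equation}\label{eq:main}
R^*(S)=\Theta\left(\sqrt{T\kappa\left(\log m+\frac{\log n}{\log B}\,\log\Big(1+\frac{sm}{\kappa}\Big)\right)}\right),
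\end{equation}
with absolute constants (Corollary~\ref{cor:tight}). Without switches this replaces the factor $n/B$ by $\log m\cdot\log_B n$. As $B$ falls from a power of $n$ to a power of $m$, this factor rises from order $\log m$, the cost of a task under perfect sharing, to order $\log n$, its cost in isolation.

Switches behave differently. Since $\kappa\log(1+sm/\kappa)\le sm$, the term of~\eqref{eq:main} that involves $B$ stops growing once $k$ passes $sm$. With enough switches, a small memory costs only a constant factor.

\subsection{Related Work}
Multitask prediction with a few shared experts was introduced by Abernethy, Bartlett and Rakhlin~\cite{ABR07}, and switching among a few experts was treated by Bousquet and Warmuth~\cite{BW02}. Koolen, Adamskiy and Warmuth~\cite{KAW12} solved each problem efficiently with specialists, and~\cite{HPT20} solved the two together. Later work has sharpened the single-task bounds~\cite{RH21} and found barriers to polynomial running time in convex settings~\cite{ABH26}. To our knowledge, the space needed in the multitask model has not been studied.

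Space bounds for a single task begin with Srinivas, Woodruff, Xu and Zhou~\cite{SWXZ22} and continue in~\cite{PZ23,ACNS23,PR23,BGWWZ26}. The optimal regret against an oblivious environment is $\sqrt{nT/S}$ up to polylogarithmic factors~\cite{SWXZ22,PR23}. These results concern $S<n$, whereas we have $S>n$. They also ignore logarithmic factors, and the whole benefit of sharing in~\eqref{eq:hpt} is such a factor. Chen, Papadimitriou and Peng~\cite{CPP22} give memory bounds for continual PAC learning, where one hypothesis must fit all the tasks.

Several of our tools have precedents. Pools of sampled experts, and the stacking of learners to improve a weak guarantee, appear in~\cite{PZ23,PR23}. Asi et al.~\cite{AFKKST26} limit the number of distinct experts that a single-task learner follows. Like us, they collect gains over a baseline by hedged bets on rising experts, and their repeated halving example uses nested random sets, as our oblivious lower bound does. Our clipped walk is a form of Page's cumulative sum~\cite{Page54}. It plays the role of the local weights of~\cite{KAW12,HPT20}, and combines tracking by projection~\cite{HW01} with the one-sided guarantees of~\cite{KP11}. Our sketch is a multilevel estimator in the spirit of~\cite{RG15}. Adaptive lower bounds for one task were proved in~\cite{PZ23,PR23}, and we borrow from~\cite{PZ23} the idea of making the learner play a hidden zero-sum game.

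\subsection{Preliminaries}
We write $[n]:=\{1,\dots,n\}$ and $[v]_+:=\max(v,0)$. For a predicate, $[\cdot]$ is its indicator. Logarithms are natural unless a base is shown. Throughout, $2\le m\le n$, $T\ge2$ and $\kappa\le T$. We set
\[
\lambda:=\log(1+m),\qquad \alpha:=\log\Big(1+\frac{sm}{\kappa}\Big),\qquad
\Phi(r):=\kappa(\lambda+r\alpha),\qquad \Lambda:=\log(nT).
\]
From $\kappa\ge s$, the concavity of the logarithm, and $z/(1+z)\le\log(1+z)\le z$, we get
\begin{equation}\label{eq:elem}
0<\alpha\le\lambda,\qquad s\lambda\le\kappa\alpha\le sm,\qquad se^{-\alpha}\le\kappa\alpha/m .
\end{equation}

A \emph{forecast} is a number $b\in[-1,1]$. It stands for predicting $1$ with probability $(1+b)/2$, so its loss is $(1-yb)/2$. Given a sequence $b=(b^1,\dots,b^T)$ of \emph{baseline} forecasts, the \emph{gain} of $h$ on trial $\tau$ is
\[
g_h^\tau:=y^\tau\big(h(x^\tau)-b^\tau\big)/2\in[-1,1].
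\]
The forecast $(1-w)b^\tau+wh(x^\tau)$ loses exactly $wg_h^\tau$ less than $b^\tau$ does. The regret of $b$ is $\Reg(b):=\max\sum_\tau g^\tau_{h^\tau}$, where the maximum is over comparators.

We use Hedge in the following form~\cite[Theorem~2.2]{CBL06}. On every sequence of $T$ loss vectors in $[0,1]^N$, its weighted average loss exceeds the loss of the best coordinate by at most $\sqrt{(T/2)\log N}$ in total. Its weights depend only on the $N$ cumulative losses.

\section{An Algorithm with Little Memory per Task}\label{sec:alg}
The algorithm has an integer parameter $r\ge1$, which trades regret for space. It is a stack of \emph{layers}. Each layer receives baseline forecasts from the layer below and improves on them slightly. We set
\[
\eta:=\sqrt{\Phi(r)/T},\qquad V:=\lceil\log_2T\rceil,\qquad
p:=\min\{1,100m\Lambda/s\},\qquad P:=\lceil10n^{1/r}\Lambda\rceil .
\]

\paragraph{Trackers.}
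A \emph{walk} has a state $u\in[0,\lambda]$. When fed a gain $g$, it computes $v:=u+\eta g-\eta^2$, moves to the point of $[0,\lambda]$ nearest to $v$, and emits the \emph{overflow} $[v-\lambda]_+$. Its \emph{bet} in state $u$ is $w(u):=(e^u-1)/m\in[0,1]$.

A \emph{tracker} for $h$ may be started on any trial. It has one walk for each task, with initial state $\lambda-\alpha$. On trial $\tau$ it takes the bet $w$ of the walk of task $\ell^\tau$, forecasts $(1-w)b^\tau+wh(x^\tau)$, and then feeds $g_h^\tau$ to that walk. Let $D$ be the total overflow of its $s$ walks. We will see that $D$ is large if $h$ beats the baseline by much on a few segments, and that the tracker itself beats the baseline if $D$ is large.

\paragraph{Sketches.}
A tracker stores $s$ numbers, so most hypotheses cannot have one. Instead we estimate the overflow $D$ that their trackers would have produced. Sampling tasks would not work, because a few tasks may produce all of the overflow. We first split $D$ exactly into terms that are small and nonnegative.

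Give each task auxiliary walks of \emph{levels} $a=0,\dots,V$. They start from state $0$ when the tracker starts and are fed the same gains. The walk of level $a$ is reset to $0$ after every local time divisible by $2^a$. The tracker's own walk has level $V+1$. For $1\le a\le V+1$, a \emph{cell} of level $a$ consists of a task and a range $((j-1)2^a,j2^a]$ of its local times. The \emph{value} of the cell is the overflow of level $a$ minus the overflow of level $a-1$, summed over the trials of the cell that have occurred since the tracker started. A cell is \emph{open} if it contains the next local time of its task.

A \emph{sketch} marks each cell independently with probability $p$, at the moment when it first finds the cell open. It simulates two walks for each open marked cell and no others. It maintains the estimate
\[
\Dh:=\frac1p\,(\text{total value of the marked cells}).
\]

\begin{algorithm}[t]
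\caption{One layer.}\label{alg:layer}
\small
\textbf{Parameters:} A target $G>0$, and the quota $Q:=\eta G/(20mr)$.\\[2pt]
\textbf{Initialization:} Rank $\cH$ uniformly at random. Put every hypothesis in stage $1$ with a new sketch. Give trackers to the $P$ top-ranked hypotheses.\\[2pt]
\textbf{For} $\tau=1,\dots,T$
\begin{itemize}\setlength{\itemsep}{1pt}
\item Receive $\ell^\tau$, $x^\tau$ and the baseline forecast $b^\tau$.
\item For $h\in\cH$ and $j\in[r]$, let $f_{h,j}^\tau$ be the forecast of the tracker of $h$ if $h$ is in stage $j$ and has a tracker. Otherwise let $f_{h,j}^\tau:=b^\tau$.
\item Output the Hedge average of $b^\tau$ and the $nr$ forecasts $f^\tau_{h,j}$. (Each $f^\tau_{h,j}$, and the output, is rounded to the nearest multiple of $1/T$.)
\item Receive $y^\tau$. Update Hedge, the trackers and the sketches.
\item For each $h$ in a stage $j\le r$, let $N$ be the number of trials it has spent in that stage. If its sketch has
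\[ \Dh\ge4Q+2\eta^2N/m, \]
then $h$ \emph{completes} stage $j$: discard its sketch and any tracker, and move it to stage $j+1$. If $j<r$, give it a new sketch and a new tracker.
\item For each $j\in[r]$, consider the hypotheses whose stage is at least $j$. Discard the tracker of every hypothesis in stage $j$ that is not among the $P$ top-ranked of these.
\end{itemize}
\end{algorithm}

\paragraph{Layers.}
Algorithm~\ref{alg:layer} describes a layer. The idea is as follows. A hypothesis completes a stage when its sketch shows that a tracker would have been profitable. If the baseline has large regret, then some mode completes $r$ stages in a row. The number of hypotheses that reach successive stages thus starts at $n$ and is still positive after $r$ steps. So there is a stage that is completed by at least an $n^{-1/r}$ fraction of those who enter it. A random sample of $P$ entrants to that stage contains a profitable one. This hypothesis need not be a mode, and the algorithm never has to identify the modes.

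\paragraph{The stack.}
Let
\[
\gamma:=\frac1{80mr},\qquad \rho:=3\sqrt{T\log n},\qquad G_*:=20\sqrt{T\Phi(r)}+\rho/\gamma .
\]
The full algorithm has one layer for each of the targets $T,(1-\gamma)T,(1-\gamma)^2T,\dots$ that is at least $G_*$. The layers use independent randomness. The first baseline is identically $0$, each layer's output is the next layer's baseline, and the algorithm predicts with the last forecast. If any sketch ever has more than $200m\Lambda(V+1)$ open marked cells, the algorithm gives up and forecasts $0$ from then on.

\begin{theorem}\label{thm:ub}
For every class of $n$ hypotheses and every integer $1\le r\le\log_2n$, the algorithm above has space
\[
\cO\Big(\big(m\,s\,n^{1/r}+m^2n\big)\,\Lambda^5\Big).
\]
Against every oblivious environment, its regret to every comparator is at most
\[
40\sqrt{T\,\Phi(r)}+480\,mr\sqrt{T\log n}+1 .
\]
\end{theorem}

The algorithm performs polynomially many arithmetic operations per trial. To compare with~\eqref{eq:hpt}, note that $\Phi(r)\le(r+1)\kappa\lambda$. If $\kappa\ge m^2r\log n$, the regret is therefore $\cO(\sqrt{rT\kappa\log m})$. For constant $r$ this is within a constant factor of~\eqref{eq:hpt} or better, since there is no term $k\log(T/k)$, and the space per task has fallen from $n$ to about $mn^{1/r}$. If $\kappa<m^2r\log n$, then the algorithm of~\cite{HPT20} already stores only $\cO(m^2rn\log n)$ numbers.

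\section{Lower Bounds}\label{sec:lb}
Our lower bounds use the class of coordinate functions $x\mapsto x_e$ on $\bset^n$. They allow the learner to combine the hypotheses in any way.

The hard sequence without switches visits all the tasks in turn, $r$ times. The hypotheses are divided into groups of about $m$, and each task has a hidden favourite in each group. In every pass some groups are active, and in an active group the favourites do well. This is arranged so that the data of the pass are exactly uniform to anyone who does not know the favourites. After a pass the learner may know them all, but it cannot store them all. Only a small random fraction of the groups stay active in the next pass, and the memory holds almost nothing about those. One group stays active throughout and supplies the comparator.

\begin{theorem}\label{thm:lb}
Let $S,r\ge1$ be integers with $m\lceil32S/s\rceil^{r-1}\le n$, and let $T\ge2\Phi(r)$. For every learner with space $S$ there are an oblivious environment and a comparator for which the regret is at least
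\[
\tfrac1{32}\sqrt{T\,\Phi(r)} .
\]
\end{theorem}

Theorems~\ref{thm:ub} and~\ref{thm:lb} together give~\eqref{eq:main}.

\begin{corollary}\label{cor:tight}
There is an absolute constant $C$ with the following property. If
\[
S\ge Cm^2\Lambda^5n,\qquad (Cm\Lambda^5)^2\le B\le n,\qquad T\ge2\Phi(\log_Bn),
\]
then $R^*(S)=\Theta\big(\sqrt{T\,\Phi(\log_Bn)}\big)$, with absolute constants.
\end{corollary}

When $s\ge n$, the first condition follows from the second.

The bound~\eqref{eq:hpt} also holds for adaptive environments, while Theorem~\ref{thm:ub} assumes an oblivious one. Our last result shows that the assumption cannot be dropped.

\begin{proposition}\label{prop:adaptive}
Let $n\ge16$ be even, $S\le sn/8$ and $T\ge4sn^3$. For every learner with space $S$ there are an adaptive environment and a comparator with two modes and no switches for which the regret is at least $T/(64n^2)$.
\end{proposition}

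So any learner whose regret is sublinear in $T$ against adaptive environments needs a constant fraction of a bit for every entry of the table kept in~\cite{HPT20}. With one mode, by contrast, a single copy of Hedge suffices. The results of this section are proved in Appendix~\ref{app:lb}.

\section{Discussion}\label{sec:dis}
We have found the trade-off between regret and space for interleaved tasks that share a few hypotheses from a finite class. Some ranges remain open. We do not know whether the term $m^2n$ in the space can be reduced to $mn$, nor the minimax regret when $B$ is below the threshold of Corollary~\ref{cor:tight}. Proposition~\ref{prop:adaptive} needs tasks whose length is polynomial in $n$. Can space be saved against an adaptive environment when the tasks are short? Our algorithm is also tuned with $m$, $k$ and $T$, and a parameter-free version would be welcome.

Finally, the lower bounds use a class with no structure. For linear losses on $\mathbb R^d$ without switches, $d$ numbers record everything about a task, however many hypotheses there are. Which property of a hypothesis class determines the memory that each task requires?

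\appendix

\section{Proofs for Section~\ref{sec:alg}}\label{app:ub}
We prove Theorem~\ref{thm:ub} in four steps. Section~\ref{ss:walk} treats walks and trackers, Section~\ref{ss:sketch} the sketch, Section~\ref{ss:layer} one layer, and Section~\ref{ss:stack} the stack.

If $T<G_*$ there are no layers, and the regret is at most $T<G_*$, as required. So we assume $T\ge G_*$, which gives $\eta\le1/20$. In Sections~\ref{ss:walk}--\ref{ss:layer} the data and the baseline are fixed sequences, and we ignore the rule for giving up.

\subsection{Walks and Trackers}\label{ss:walk}
\begin{lemma}\label{lem:walk}
Let a walk start in state $u_1$ and be fed $g_1,\dots,g_N\in[-1,1]$. Let $u_t$ be its state before step $t$, and let $O$ be its total overflow.
\begin{enumerate}
\item[(a)] $O\ge\sum_t(\eta g_t-\eta^2)-(\lambda-u_1)$.
\item[(b)] $\eta\sum_tw(u_t)g_t\ge O-e^{u_1-\lambda}-\eta^2N/m$.
\item[(c)] If a second walk starts in a state $u_1'\le u_1$, is fed the same gains and has total overflow $O'$, then $0\le O-O'\le\lambda$.
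\end{enumerate}
\end{lemma}
\begin{proof}
Put $v_t:=u_t+\eta g_t-\eta^2$ and $o_t:=[v_t-\lambda]_+$. Then
\begin{equation}\label{eq:step}
u_{t+1}+o_t=[v_t]_+ .
\end{equation}

(a) By~\eqref{eq:step}, $o_t\ge\eta g_t-\eta^2+u_t-u_{t+1}$. Sum over $t$ and use $u_{N+1}\le\lambda$.

(b) Let $\psi(u):=(e^u-1-u)/m$. This function is convex and nonnegative on $\mathbb R$, with $\psi(0)=0$ and $\psi'(\lambda)=1$. Checking the cases $v_t<0$, $0\le v_t\le\lambda$ and $v_t>\lambda$ gives
\[
\psi(v_t)\ge\psi(u_{t+1})+o_t .
\]
Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we have $e^{\eta g_t-\eta^2}\le1+\eta g_t$. Hence
\[
\psi(v_t)-\psi(u_t)\le\frac{e^{u_t}\eta g_t-\eta g_t+\eta^2}{m}=\eta w(u_t)g_t+\frac{\eta^2}{m}.
\]
Combining the two displays and summing yields $\eta\sum_tw(u_t)g_t\ge O-\psi(u_1)-\eta^2N/m$. Finally, $e^{u_1}\le m+1$ implies $\psi(u_1)\le(e^{u_1}-1)/m\le e^{u_1}/(m+1)=e^{u_1-\lambda}$.

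(c) Both $u_{t+1}$ and $o_t$ are nondecreasing functions of $v_t$. By induction, $u_t\ge u_t'$ and $o_t\ge o_t'$ for all $t$. By~\eqref{eq:step},
\[
(u_{t+1}-u'_{t+1})+(o_t-o_t')=[v_t]_+-[v_t']_+\le u_t-u_t' .
\]
Summing gives $O-O'\le u_1-u_1'\le\lambda$.
\end{proof}

\begin{lemma}\label{lem:tracker}
Suppose that a tracker runs for $N$ trials with total overflow $D$. Before rounding, its loss on these trials is smaller than that of the baseline by at least
\[
\frac1\eta\Big(D-\frac{\kappa\alpha+\eta^2N}{m}\Big).
\]
\end{lemma}
\begin{proof}
Sum Lemma~\ref{lem:walk}(b) over the $s$ walks, each with $u_1=\lambda-\alpha$. Then use $se^{-\alpha}\le\kappa\alpha/m$ from~\eqref{eq:elem}.
\end{proof}

\subsection{The Sketch}\label{ss:sketch}
Fix a hypothesis and a starting trial. The overflow $D$ of the corresponding tracker is well defined at all later times, whether or not the algorithm stores that tracker.

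\begin{lemma}\label{lem:cells}
At all times, $D$ is the sum of the values of the cells, and every value lies in $[0,\lambda]$. The value of a cell can be computed by simulating two walks while the cell is open.
\end{lemma}
\begin{proof}
Every trial belongs to exactly one cell of each level $1,\dots,V+1$. The sum of the values therefore telescopes to the overflow of level $V+1$ minus that of level $0$. The former is $D$. The latter is $0$, because a walk of level $0$ begins every step in state $0$, and $\eta<\lambda$.

Consider a cell of level $a\le V$. When the sketch first finds it open, the walks of levels $a$ and $a-1$ have either just started or just been reset, so both are in state $0$. The only reset inside the cell is that of level $a-1$ at the midpoint. The two walks agree until this reset, if it occurs at all, and Lemma~\ref{lem:walk}(c) applies after it. For $a=V+1$, a single cell covers the whole task. Its two walks start in states $\lambda-\alpha\ge0$ and $0$, and neither is reset before the task ends, since $2^V\ge T$. Again Lemma~\ref{lem:walk}(c) applies.

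In both cases the initial states of the two walks do not depend on the data, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:sketch}
Let $Q\ge\kappa\alpha/m$. At any fixed time, except with probability $3(nT)^{-10}$, the sketch has at most $200m\Lambda(V+1)$ open marked cells and satisfies
\begin{equation}\label{eq:acc}
(2\Dh-Q)/3\le D\le2\Dh+Q .
\end{equation}
\end{lemma}
\begin{proof}
There are $s(V+1)$ open cells. The number of marked ones is binomial with mean at most $M:=100m\Lambda(V+1)$. By the Chernoff bound it exceeds $2M$ with probability at most $e^{-M/3}\le(nT)^{-10}$.

Condition~\eqref{eq:acc} is equivalent to $|\Dh-D|\le(D+Q)/2$. If $p=1$ then $\Dh=D$. Otherwise, by Lemma~\ref{lem:cells}, $X:=p\Dh/\lambda$ is a sum of independent $[0,1]$-valued variables with mean $\mu:=pD/\lambda$. By~\eqref{eq:elem},
\[
\mu_0:=pQ/\lambda\ge ps/m=100\Lambda .
\]
Let $t:=(\mu+\mu_0)/2$, so that $\mu\le2t$. Bernstein's inequality~\cite{BLM13} gives
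\[
\Pr\big(|X-\mu|>t\big)\le2\exp\Big(-\frac{t^2}{2\mu+2t/3}\Big)\le2e^{-t/5}\le2e^{-\mu_0/10}\le2(nT)^{-10}.\qedhere
\]
\end{proof}

\subsection{One Layer}\label{ss:layer}
\begin{lemma}\label{lem:layer}
Let a layer with target $G\ge G_*$ receive a baseline $b$ with $\Reg(b)\le2G$, and let $b'$ be its output. With probability at least $1-T^{-9}$, none of its sketches ever has more than $200m\Lambda(V+1)$ open marked cells, and
\[
\Reg(b')\le2(1-\gamma)G .
\]
\end{lemma}
\begin{proof}
Write $\Phi:=\Phi(r)=\eta^2T$. From $G\ge G_*$ and $Q=\eta G/(20mr)$ we get
\begin{equation}\label{eq:params}
\eta G\ge20\Phi,\qquad Q\ge\frac{\Phi}{mr}\ge\frac{\kappa\alpha}{m},\qquad
\rho\le\gamma G,\qquad \frac Q\eta=4\gamma G\ge1 .
\end{equation}

The layer starts at most $nr$ sketches. The starting trial of each is determined by the marks of earlier sketches, and its own marks are fresh. Condition on the starting trial and imagine the sketch continued to the end of the data. By a union bound, the conclusion of Lemma~\ref{lem:sketch} holds for all sketches at all of the at most $T+1$ times, except with probability $3nr(T+1)(nT)^{-10}$. We condition on marks for which it holds. The marks determine when each hypothesis completes each stage, and they are independent of the ranking.

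The two roundings change the total loss by at most $1/2$. Also $\sqrt{(T/2)\log(nr+1)}+1/2\le\rho$, since $nr+1\le n^3$. So the loss of $b'$ exceeds by at most $\rho$ the loss of $b$, and likewise the loss of each unrounded sequence $f_{h,j}$. If $\Reg(b)<G$, this already gives $\Reg(b')\le(1+\gamma)G\le2(1-\gamma)G$. From now on assume $\Reg(b)\ge G$.

\emph{Step 1: some hypothesis completes all $r$ stages.}
Suppose not, and take a comparator that attains $\Reg(b)$. For each of its modes, at most $r$ stages partition the $T$ trials. With each such stage associate the overflow $D$ of a tracker that runs throughout it. Let $\Sigma$ be the sum of these overflows over all modes and stages.

Consider a stage of $N\ge1$ trials. Just before its last trial, the sketch had $\Dh<4Q+2\eta^2N/m$. By~\eqref{eq:acc}, the overflow was then at most $9Q+4\eta^2N/m$. The last trial adds at most $\eta\le Q$. Summing over the stages of at most $m$ modes gives
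\[
\Sigma\le10mrQ+4\eta^2T=\eta G/2+4\Phi .
\]

Now consider a segment with mode $h$. The stages of $h$ cut it into at most $r$ nonempty pieces. Apply Lemma~\ref{lem:walk}(a) to each piece. For the first piece, $\lambda-u_1\le\lambda$. Every later piece begins with the first trial of its task in that stage, so $\lambda-u_1=\alpha$ there. There are at most $\kappa$ segments, and overflow is never negative. Hence
\[
\Sigma\ge\eta\Reg(b)-\eta^2T-\kappa(\lambda+r\alpha)\ge\eta G-2\Phi .
\]
The two bounds give $\eta G\le12\Phi$, which contradicts~\eqref{eq:params}.

\emph{Step 2: some hypothesis keeps its tracker through a stage that it completes.}
Let $H_j$ be the set of hypotheses whose final stage is at least $j$. Then $|H_1|=n$, and $|H_{r+1}|\ge1$ by Step~1. So $|H_{j+1}|\ge n^{-1/r}|H_j|$ for some $j\in[r]$. The $\min(P,|H_j|)$ top-ranked members of $H_j$ form a uniformly random subset of $H_j$ of that size. This subset misses $H_{j+1}$ with probability at most $(1-n^{-1/r})^P\le(nT)^{-10}$.

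Otherwise it contains some $h\in H_{j+1}$. At every moment, the hypotheses of stage at least $j$ form a subset of $H_j$. Thus $h$ is among the $P$ top-ranked of them for as long as it is in stage $j$, and it keeps its tracker until it completes that stage.

\emph{Step 3: this tracker is profitable.}
Suppose that $h$ completes stage $j$ after $N$ trials. By~\eqref{eq:acc} and the rule for completion,
\[
D\ge\big(7Q+4\eta^2N/m\big)/3\ge2Q+\eta^2N/m .
\]
By Lemma~\ref{lem:tracker} and~\eqref{eq:params}, the unrounded sequence $f_{h,j}$ loses at least $Q/\eta=4\gamma G$ less than $b$. Therefore
\[
\Reg(b')\le2G-4\gamma G+\rho\le2(1-\gamma)G .
\]
The total probability of failure is at most $(3nr(T+1)+1)(nT)^{-10}\le7n^2T(nT)^{-10}\le T^{-9}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}\label{ss:stack}
Let $J$ be the number of layers. Then $(1-\gamma)^JT<G_*$ and $J\le1+80mr\log T$. Since $T\ge G_*\ge80mr$, we also have $J\le T^2$.

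\emph{Regret.}
The environment is oblivious, and no layer influences the layers below it. Given the randomness of the lower layers, the baseline of a layer is therefore a fixed sequence, and Lemma~\ref{lem:layer} applies. The first baseline has regret at most $T$. By induction, with probability at least $1-JT^{-9}\ge1-1/T$, the algorithm never gives up and its forecasts have regret at most $2(1-\gamma)^JT\le2G_*$. In the remaining event the regret is at most $T$. The expected regret is thus at most $2G_*+1$, which is the stated bound.

\emph{Space.}
The algorithm stores the trial number and the $s$ local times. In addition, each layer stores:
\begin{itemize}\setlength{\itemsep}{0pt}
\item the ranking, the stages, the counters $N$, and $nr+1$ cumulative losses;
\item at most $n$ sketches, each with one running total and $\cO(m\Lambda^2)$ open marked cells;
\item at most $rP$ trackers, each with $s$ walks.
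\end{itemize}
Since $r=\cO(\Lambda)$, a layer stores $\cO((mn+sn^{1/r})\Lambda^2)$ numbers.

Because of the rounding, all gains and losses are multiples of $1/(2T)$. Every state of a walk and every running total is then an integer combination of the four fixed reals $\lambda$, $\alpha$, $\eta/(2T)$ and $\eta^2$, with coefficients polynomial in $T$. We store the coefficients, so each number is held exactly in $\cO(\Lambda)$ bits. Multiplying by $J=\cO(m\Lambda^2)$ gives the stated space.\qed

\section{Proofs for Section~\ref{sec:lb}}\label{app:lb}
Each lower bound uses a random environment whose definition does not depend on the learner. We may therefore fix the learner's random string and treat the learner as deterministic. After averaging over the string, some outcome of the environment's hidden choices attains the expected regret. We use the identity
\[
[\yh\ne y]-[h(x)\ne y]=\tfrac12\big(yh(x)-y\yh\big)
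\]
and two standard facts about mutual information $I$ and relative entropy $\mathrm{KL}$.
\begin{enumerate}
\item[(F1)] If $X_1,\dots,X_N$ are independent, then $\sum_jI(X_j;Y)\le I(X_1,\dots,X_N;Y)$.
\item[(F2)] If $F$ is distributed under a law $\pi_0$ as a sum of $N$ independent uniform signs, then $\E_\pi F\le\sqrt{2N\,\mathrm{KL}(\pi\|\pi_0)}$ for every law $\pi$.
\end{enumerate}
The second follows by optimizing over $\theta>0$ in the variational inequality~\cite[Chapter~4]{BLM13}
\[
\theta\,\E_\pi F\le\mathrm{KL}(\pi\|\pi_0)+\log\E_{\pi_0}e^{\theta F}\le\mathrm{KL}(\pi\|\pi_0)+\theta^2N/2 .
\]

\subsection{One Episode}
Let $d,l\ge1$ be integers. A \emph{block} is a sign matrix with $2^d$ rows and $dl$ columns, the columns being divided into $d$ batches of $l$. The rows play a knockout tournament with a fixed bracket. A match in round $j$ is won by the row with the larger sum on batch $j$, and a fair coin breaks ties. We call the overall winner the \emph{champion}.

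\begin{lemma}\label{lem:block}
In a uniformly random block, the champion is uniform on $[2^d]$, and its row has expected sum at least $d\sqrt l/2$.
\end{lemma}
\begin{proof}
Given everything up to the end of round $j\ge0$, all surviving rows are equally likely to become champion. The case $j=0$ is the first claim. For $j\ge1$ it follows that the champion's expected sum on batch $j$ is $\E\max(W,W')=\frac12\E|W-W'|$, where $W$ and $W'$ are independent sums of $l$ uniform signs. The difference $W-W'$ is a sum of $2l$ such signs. Khinchin's inequality with the constant $1/\sqrt2$ of~\cite{Szarek76} gives $\E|W-W'|\ge\sqrt l$.
\end{proof}

Let $\pi_c$ be the law of a uniform block conditioned on its champion being $c$. By Lemma~\ref{lem:block}, the average of the laws $\pi_c$ is the uniform law.

Put $\beta:=\lceil32S/s\rceil$, and let $q\ge1$ be an integer with $2^d\beta^{q-1}\le n$. Fix $\beta^{q-1}$ disjoint \emph{groups} of $2^d$ coordinates. An \emph{episode} with $q$ passes is generated as follows.
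\begin{enumerate}
\item For each task $i$ and group $a$, draw a \emph{favourite} $\sigma_{i,a}\in[2^d]$ uniformly and independently.
\item Let $A_1$ be the set of all groups. For $j=2,\dots,q$, split $A_{j-1}$ into $\beta$ equal parts by a fixed rule, and let $A_j$ be a uniformly random part. Thus $A_q$ consists of one group $a^*$.
\item In pass $j=1,\dots,q$, the tasks $1,\dots,s$ receive $dl$ consecutive trials each. The labels are independent uniform signs, and the instances are $x^\tau:=y^\tau z^\tau$ with $z^\tau\in\bset^n$. On the trials of task $i$, the entries of $z$ that belong to group $a$ form a block. For $a\in A_j$ this block is drawn from $\pi_{\sigma_{i,a}}$. All other entries are uniform. Given the favourites and the sets $A_j$, all these draws are independent.
\end{enumerate}
On task $i$, the comparator of the episode uses coordinate $\sigma_{i,a^*}$ of group $a^*$. It has at most $2^d$ modes and no switches.

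\begin{lemma}\label{lem:episode}
Suppose that a learner with space $S$ begins an episode in a state independent of that episode. Then its expected regret on the episode is at least $qsd\sqrt l/8$.
\end{lemma}
\begin{proof}
Fix a pass $j$. Since $a^*\in A_j$, Lemma~\ref{lem:block} shows that the sum of $y^\tau h^\tau(x^\tau)$ over the pass has expectation at least $sd\sqrt l/2$. Let $F$ be the sum of $y^\tau\yh^\tau$ over the pass. It suffices to prove $\E F\le sd\sqrt l/4$.

Let $M$ be the learner's state at the start of the pass, let $Y$ be the instances and labels of the pass, and let $\cA_j:=(A_1,\dots,A_j)$. For a set $A$ of groups, write $\sigma_A:=(\sigma_{i,a})_{i\in[s],a\in A}$. We first show that
\begin{equation}\label{eq:info}
I(\sigma_{A_j};M\mid\cA_j)\le(S\log2)/\beta .
\end{equation}
For $j=1$ the left side is $0$. For $j\ge2$, condition on $\cA_{j-1}$. The favourites of the $\beta$ parts of $A_{j-1}$ are independent, and the choice of the part $A_j$ is independent of $(\sigma,M)$. By (F1),
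\[
I(\sigma_{A_j};M\mid\cA_j)=\frac1\beta\sum_{\text{parts }A}I(\sigma_A;M\mid\cA_{j-1})\le\frac1\beta\,I(\sigma;M\mid\cA_{j-1}).
\]
As $M$ takes at most $2^S$ values, \eqref{eq:info} follows.

Given $\cA_j$ alone, the favourites are independent and uniform, so $Y$ is exactly uniform. Given $\cA_j$ and $\sigma_{A_j}$, it is independent of $M$. Let $K$ be the relative entropy of the law of $Y$ given $(M,\cA_j)$ with respect to the uniform law. By data processing and~\eqref{eq:info},
\[
\E K=I(Y;M\mid\cA_j)\le(S\log2)/\beta\le s/32 .
\]

For each value of $M$, the sum $F$ is a function of $Y$. When $Y$ is uniform, each label is independent of the current instance and of all earlier data, so $F$ is a sum of $sdl$ independent uniform signs. By (F2) and Jensen's inequality,
\[
\E F\le\sqrt{2sdl\,\E K}\le s\sqrt{dl}/4\le sd\sqrt l/4 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}
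We play $E\le\kappa/s$ independent episodes, each with $q$ passes and groups of size $2^d$. Put $\Psi:=Eqsd$ and $l:=\lfloor T/\Psi\rfloor$. The episodes take $\Psi l\le T$ trials. Any remaining trials go to task $1$, with uniform instances and labels and no further switch, and add nothing to the expected regret.

The concatenated comparator has at most $s(E-1)\le k$ switches. It has at most $E2^d$ modes. If $q=1$ it has at most $2^d$ modes, since there is then only one group. Provided that $\Psi\le T$, we have $l\ge T/(2\Psi)$, and by Lemma~\ref{lem:episode} the expected regret is at least
\begin{equation}\label{eq:psi}
\Psi\sqrt l/8\ge\tfrac18\sqrt{T\Psi/2}.
\end{equation}
We consider two choices of parameters. Both give at most $m$ modes, and both satisfy $2^d\beta^{q-1}\le n$ by the hypothesis of the theorem.

\emph{First choice.} Let $q:=1$, $E:=\lfloor\kappa/s\rfloor$ and $d:=\lfloor\log_2m\rfloor$. Then $\kappa/2\le Es\le\kappa$ and $\lambda/2\le d\le2\lambda$. Hence $\kappa\lambda/4\le\Psi\le2\kappa\lambda$.

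\emph{Second choice.} Let $q:=r$, $E:=\min\{\lfloor\kappa/s\rfloor,\lfloor m/2\rfloor\}$ and $d:=\lfloor\log_2(m/E)\rfloor\ge1$. The function $z\mapsto z\log(1+m/z)$ is increasing and $E\le\kappa/s$, so
\[
\Psi\le rsE\log_2(1+m/E)\le2r\kappa\alpha .
\]
If $E=\lfloor\kappa/s\rfloor$, then $Es\ge\kappa/2$ and $e^\alpha\le1+m/E\le1+2^{d+1}\le e^{2d}$, so $\Psi\ge r\kappa\alpha/4$. If $E=\lfloor m/2\rfloor$, then $\Psi\ge rsm/3\ge r\kappa\alpha/3$ by~\eqref{eq:elem}.

In both choices $\Psi\le2\Phi(r)\le T$, and in at least one of them $\Psi\ge\Phi(r)/8$. For that choice, \eqref{eq:psi} is at least $\frac1{32}\sqrt{T\Phi(r)}$.\qed

\subsection{Proof of Corollary~\ref{cor:tight}}
Let $C_0$ be the constant in the space bound of Theorem~\ref{thm:ub}, and take $C:=\max(8,2C_0)$. Then $B\ge256$. Put $r_*:=\log_Bn\ge1$.

For the upper bound take $r:=\lceil2r_*\rceil$. Then $r\le3r_*\le\log n$ and $n^{1/r}\le\sqrt B$. The space used is at most
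\[
C_0\Lambda^5\big(ms\sqrt B+m^2n\big)\le S/2+S/2 .
\]
Moreover, $m^2r^2\log n\le m^2\Lambda^3\le S/n\le s\le\Phi(r)$. By Theorem~\ref{thm:ub} the regret is $\cO(\sqrt{T\Phi(r)})$, and $\Phi(r)\le3\Phi(r_*)$.

For the lower bound take $r:=1+\lfloor r_*/4\rfloor$, so that $r_*/4\le r\le r_*$. We have $m\le\sqrt B\le\sqrt n$ and $\lceil32B\rceil^{r-1}\le B^{2(r-1)}\le\sqrt n$. Thus Theorem~\ref{thm:lb} applies, and $\Phi(r)\ge\Phi(r_*)/4$.\qed

\subsection{Proof of Proposition~\ref{prop:adaptive}}
Let $\nu:=n/2\ge8$, $W:=32\nu^3$ and $\epsilon:=1/(16\nu)$. Every instance has the form $x=(z,-z)$ with $z\in\bset^\nu$, so the hypotheses are $\pm z_e$ for $e\in[\nu]$. Draw independent uniform vectors $\sigma_1,\dots,\sigma_s\in\bset^\nu$. For $e\in[\nu]$, \emph{comparator $e$} predicts $\sigma_{i,e}z_e$ on task $i$. It has at most two modes and no switches.

\emph{The environment.}
The trials are divided into passes. In each pass, every task in turn has a \emph{visit} of $W$ consecutive trials. Since $T\ge4sn^3=sW$, the complete passes cover at least $T/2$ trials. The other trials have independent uniform labels and add nothing to the expected regret.

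At the start of a visit of task $i$, the environment starts a copy of Hedge on the actions $0,1,\dots,\nu$. Let $q^\tau$ be its weight vector on trial $\tau$. The environment draws $z^\tau$ uniformly, and then draws $y^\tau\in\bset$ with mean $\epsilon\sum_{e\ge1}q^\tau_e\sigma_{i,e}z^\tau_e$. After the trial it gives Hedge the rewards
\[
f^\tau_0:=0,\qquad f^\tau_e:=1/\nu-\sigma_{i,e}z^\tau_e\yh^\tau\quad(e\in[\nu]).
\]

\emph{Regret in terms of rewards.}
Given $\sigma$ and the past, $z^\tau$ is uniform. Given also $z^\tau$, the prediction $\yh^\tau$ is determined. Hence
\[
\E\big[y^\tau\sigma_{i,e}z^\tau_e\big]=\epsilon\,\E q^\tau_e,\qquad
\E\big[y^\tau\yh^\tau\big]=\epsilon\,\E\sum_{e\ge1}q^\tau_e\sigma_{i,e}z^\tau_e\yh^\tau .
\]
So the expected regret, averaged over the $\nu$ comparators, equals $\frac\epsilon2\,\E\sum_\tau q^\tau\cdot f^\tau$.

Fix a pass. Let $\hat\sigma_{i,e}$ be the sign of $\sum z^\tau_e\yh^\tau$ over the visit of task $i$, with the sign of $0$ taken to be $1$. If $\hat\sigma_i\ne\sigma_i$, then some action $e\ge1$ has total reward at least $W/\nu$ on the visit. Action $0$ always has total reward $0$. The rewards lie in an interval of length $2$, so Hedge falls short of the best action by at most $\sqrt{2W\log(\nu+1)}\le\sqrt{2W\nu}=W/(4\nu)$. Summing over the visit gives
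\begin{equation}\label{eq:visit}
\sum q^\tau\cdot f^\tau\ge\frac W\nu\Big([\hat\sigma_i\ne\sigma_i]-\frac14\Big).
\end{equation}

\emph{Half of the guesses are wrong.}
We now measure information in bits. The vectors $\hat\sigma_i$ are functions of a variable $U$, which consists of the learner's state at the start of the pass and the pairs $(z^\tau,y^\tau)$ of the pass. The state carries at most $S$ bits about $\sigma$. Each $z^\tau$ is independent of $\sigma$ and the past, and carries none. Given $\sigma$, the past and $z^\tau$, the label has mean at most $\epsilon$ in absolute value. Its conditional entropy is then at least $1-\epsilon^2$, so it carries at most $\epsilon^2$ bits. By the chain rule,
\[
I(\sigma;U)\le S+sW\epsilon^2\le s\nu/4+s\nu/8 .
\]
Fano's inequality gives $I(\sigma_i;U)\ge\nu\Pr(\hat\sigma_i=\sigma_i)-1$. By (F1),
\[
\frac1s\sum_{i=1}^s\Pr(\hat\sigma_i=\sigma_i)\le\frac38+\frac1\nu\le\frac12 .
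\]

By~\eqref{eq:visit}, each complete pass of $sW$ trials therefore contributes at least $sW/(4\nu)$ to $\E\sum_\tau q^\tau\cdot f^\tau$. The average regret is at least
\[
\frac\epsilon2\cdot\frac T2\cdot\frac1{4\nu}=\frac T{256\nu^2}=\frac T{64n^2}.
\]
Some choice of $\sigma$ and $e$ attains this average.\qed

\end{document}
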